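\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\proj}{\mathsf{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal Model-Free Primal-Dual Tracking for Network Optimization with Measurement Errors and Model Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

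\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a networked system with $n$ inputs can be made to follow the solution of a time-varying constrained optimization problem when its model is unknown and its measurements carry bounded errors. The starting point is the model-free primal-dual method of Chen, Bernstein, Devraj, and Meyn. We keep its measurement protocol and exploration power, and replace its gradient estimate with a dead-zone estimate of the Jacobian driven by a deterministic multiscale signal. The new iteration projects at every step and is analyzed in discrete time. Its tracking bound has no bias terms from the step size, the finite differences, or the variation of the costs, and the errors in the exploratory measurements have an effect that is smaller by a factor of order $\sqrt n$. For a drifting model, we find the cost of not knowing the model as a function of dimension, drift, and measurement error, and show that no controller, adaptive or randomized, can lower it by more than an absolute constant. Finally, the method is extended to nonlinear networks, with a matching lower bound for deterministic controllers.
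\end{abstract}

\section{Introduction}

This paper is concerned with steering a networked system along the solution of a time-varying optimization problem using output measurements alone. As a simple instance, let the inputs $x\in\R^n$ determine the outputs at time step $k$ through
\begin{equation}\label{eq:lin}
y^{(k)}(x)=C^{(k)}x+w^{(k)}\in\R^m,
\end{equation}
where the matrix $C^{(k)}$ and the exogenous term $w^{(k)}$ are unknown, and suppose that a cost $f_0^{(k)}$ of the output is to be minimized. A gradient controller would need $C^{(k)}$. Chen, Bernstein, Devraj, and Meyn \cite{cbdm} instead collect measurements $\hat y_\pm^{(k)}$ at the inputs $x^{(k)}\pm\epsilon\xi^{(k)}$, where $\xi^{(k)}$ is a periodic exploration signal, and use
\begin{equation}\label{eq:old}
\frac{1}{2\epsilon}\,\xi^{(k)}\big[f_0^{(k)}(\hat y_+^{(k)})-f_0^{(k)}(\hat y_-^{(k)})\big]
\end{equation}
as the gradient in a primal-dual method. For constant $C^{(k)}$, their main theorem bounds the distance from the primal-dual iterate $z^{(k)}$ to the desired point $z^{(*,k)}$ by
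\begin{equation}\label{eq:bound}
\limsup_{k\to\infty}\|z^{(k)}-z^{(*,k)}\|\le\frac{\alpha\epsilon_\phi+\sigma}{1-c},
\end{equation}
with $\epsilon_\phi=O(\alpha+\epsilon^2+e_f+e_y)$. Here $\alpha$ is the step size, $c<1$ is a contraction factor, $\sigma$ is the speed of the desired trajectory, $e_f$ bounds the variation of the gradients in time, and $e_y$ bounds the measurement error. The derivation uses an averaged continuous-time model that projects once per period of $\xi^{(k)}$.

Since $1-c$ is of order $\alpha$, the best step size makes this bound of order $\sqrt\sigma$, whereas a model-based controller attains order $\sigma$. Moreover, the constant in $O(e_y)$ must grow like $1/\epsilon$ (Proposition~\ref{prop:old}). We therefore ask how small $\epsilon_\phi$ can be made with the same measurements, and we allow each row of $C^{(k)}$ to move by $\rho$ per step. The answer is given by the function
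\begin{equation}\label{eq:psi}
\Psi(\delta,\rho):=n\rho+\delta\sqrt{\frac n\ell},\qquad
\ell:=\min\{n,\log_2(2+\tau)\},\qquad \tau:=\frac{\delta}{\sqrt n\,\rho},
\end{equation}
where $\ell:=n$ if $\rho=0$.

Theorem~\ref{thm:main} shows that an iteration which projects at every step satisfies \eqref{eq:bound}, over the same range of step sizes, with
\[
\epsilon_\phi=O\Big(e_y+\Psi\Big(\frac{e_y}{\epsilon\sqrt n},\rho\Big)\Big).
\]
In the setting of \cite{cbdm}, where $\rho=0$, this is $O(e_y+e_y/(\epsilon\sqrt n))$. The terms $\alpha$, $\epsilon^2$, and $e_f$ are absent, so the error is linear in $\sigma$, and the term $e_y/\epsilon$ is divided by $\sqrt n$. Theorem~\ref{thm:lower} shows that no controller with the same exploration radius can improve on $\Psi$ by more than an absolute constant. Theorems~\ref{thm:nl} and~\ref{thm:nllower} treat nonlinear networks whose outputs have $H$-Lipschitz gradients. There the optimal order for deterministic controllers is $\Psi(\sqrt{e_yH},\rho)$, even with no limit on the exploration radius.

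\subsection*{Literature Review}

The model-based method behind \cite{cbdm}, and the contraction argument leading to \eqref{eq:bound}, are due to \cite{bds}; heterogeneous step sizes are treated in \cite{bccw}. Later model-free controllers include projected zero-order dynamics in continuous time, with practical stability guarantees \cite{cpl}, one-point randomized methods \cite{he}, and direct search \cite{rb}.

Estimating the Jacobian is suggested in a footnote of \cite{cbdm}. The closest work in this direction is \cite{picallo}, which combines a Kalman filter for the Jacobian with projected gradient feedback. It assumes Gaussian models for drift and noise, and bounds the mean tracking error in terms of the excitation level and a bound on the filter covariance. In contrast, our guarantees hold for every bounded error sequence, are explicit in the dimension, and come with matching lower bounds.

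For static problems with bounded errors, finite differences estimate a gradient to accuracy $O(\sqrt{ne_yH})$ \cite{berahas}. Lower bounds are obtained by hiding a random direction from $N$ queries \cite{rl,pv,loginov}, an argument that carries a factor $\sqrt{\log N}$. In the tracking problem, we show that a factor $\sqrt{\log(N/n)}$ can in fact be gained, that no more can be, and that the drift sets the effective value of $N$.

Several of our tools are classical. The dead-zone update comes from adaptive control \cite{gs}. Nets on blocks of coordinates are a known way to approximate a ball by a polytope \cite{kochol}, and the optimal order of such approximations is known from \cite{cp,gluskin}. The nonlinear lower bound combines Gluskin's Gaussian argument \cite{gluskin}, the landmark sampling of Thorup and Zwick \cite{tz}, and Lasry--Lions regularization \cite{ll}.

\paragraph*{Organization}
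Section~\ref{sec:frame} states the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conv} proves the tracking bound, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:nl} covers nonlinear networks, Section~\ref{sec:opf} specializes the result to optimal power flow, and Section~\ref{sec:concl} lists open questions.

\section{Network Optimization Framework}\label{sec:frame}

Throughout, $\|\cdot\|$ is the Euclidean norm. As in \cite{cbdm}, the problem at time step $k=0,1,\dots$ is
\[
\min_{x\in\cX^{(k)}}\ f^{(k)}(x)+f_0^{(k)}(y^{(k)}(x))
\quad\text{subject to}\quad g_j^{(k)}(y^{(k)}(x))\le0,\quad j=1,\dots,M.
\]
The set $\cX^{(k)}$ is the product of the input sets of the individual systems, and $f^{(k)}$ is the sum of their costs. The functions $f^{(k)},f_0^{(k)},g_j^{(k)}$ are convex, differentiable, and known at step $k$. The map $y^{(k)}$ is unknown. We write $J^{(k)}(x)$ for its Jacobian, and assume the linear model \eqref{eq:lin} until Section~\ref{sec:nl}.

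For $p,d>0$, the regularized Lagrangian is
\[
f^{(k)}(x)+f_0^{(k)}(y^{(k)}(x))+\lambda^\T g^{(k)}(y^{(k)}(x))+\tfrac p2\|x\|^2-\tfrac d2\|\lambda\|^2 .
\]
The \emph{desired trajectory} $z^{(*,k)}=(x^{(*,k)},\lambda^{(*,k)})$ consists of its saddle points over $\cZ^{(k)}:=\cX^{(k)}\times\cD^{(k)}$, where $\cD^{(k)}\subset\R^M_+$. For $z=(x,\lambda)$, define
\[
q^{(k)}(y,\lambda):=\nabla f_0^{(k)}(y)+\sum_j\lambda_j\nabla g_j^{(k)}(y),\qquad
\Phi^{(k)}(z;J,y):=\begin{bmatrix}\nabla f^{(k)}(x)+px+J^\T q^{(k)}(y,\lambda)\\ d\lambda-g^{(k)}(y)\end{bmatrix}.
\]
The primal-dual operator is $\phi^{(k)}(z):=\Phi^{(k)}(z;J^{(k)}(x),y^{(k)}(x))$. We use the following assumptions.

\begin{assumption}\label{a:mono}
The sets $\cZ^{(k)}$ are nonempty, closed, and convex, and lie in a compact convex set $\cZ\subset\R^n\times\R^M_+$. On $\cZ$, every $\phi^{(k)}$ is $\eta_\phi$-strongly monotone and $L_\phi$-Lipschitz. Also, $\|z^{(*,k+1)}-z^{(*,k)}\|\le\sigma$ for all $k$.
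\end{assumption}

\begin{assumption}\label{a:err}
Every measurement is within distance $e_y$ of the true output.
\end{assumption}

\begin{assumption}\label{a:G}
For all $k$, all $z\in\cZ$, and all $y$ with $\|y-y^{(k)}(x)\|\le e_y$,
\[
\|q^{(k)}(y,\lambda)\|_1\le G,\qquad \|\Phi^{(k)}(z;J^{(k)}(x),y)-\phi^{(k)}(z)\|\le L_ye_y .
\]
\end{assumption}

\begin{assumption}\label{a:drift}
For all $k$ and $x$, every row of $J^{(k+1)}(x)-J^{(k)}(x)$ has norm at most $\rho$.
\end{assumption}

For the linear model, strong monotonicity holds with $\eta_\phi=\min\{p,d\}$. The constants $L_\phi$, $G$, and $L_y$ are finite when the problem data are bounded and have Lipschitz gradients, uniformly in $k$. With $\rho=0$, this is the setting of \cite{cbdm}, which takes the corresponding estimates from \cite{bds}. We need neither second derivatives nor the bound $e_f$.

\section{Model-Free Primal-Dual Method with a Dead Zone}\label{sec:alg}

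The exploration signal is $\xi^{(k)}=\sqrt n\,u^{(k)}$, where the unit vectors $u^{(k)}$ are constructed below. The exploration radius is thus $a:=\epsilon\sqrt n$. An error in a row of the Jacobian can be detected only if its inner product with some $u^{(k)}$ exceeds the noise level. One orthonormal basis may reveal only a fraction $1/\sqrt n$ of its norm, so we use families of bases at several scales.

Fix a \emph{level} $b\in\{1,\dots,n\}$ and split the coordinates into $\lceil n/b\rceil$ blocks of size at most $b$. For each block $I$, take a maximal set of unit vectors supported on $I$ with pairwise distances greater than $1$. Comparing volumes shows that it has at most $3^b$ elements. By maximality, every unit vector supported on $I$ has inner product at least $1/2$ with one of them. List the set, with repetitions if needed, as $u_{I,1},\dots,u_{I,3^b}$. For each $j$, the vectors $u_{I,j}$ of the different blocks are orthonormal. Complete them to the columns of an orthogonal matrix $Q_{b,j}$.

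\emph{Round} $r\ge1$ consists of the steps $k=(r-1)n,\dots,rn-1$. Its level is the largest $b\le n$ such that $2^{b-1}$ divides $r$. Successive rounds of level $b$ use $Q_{b,1},\dots,Q_{b,3^b}$ cyclically, and within a round $u^{(k)}$ runs through the columns of the matrix in use. Any $2^b$ consecutive rounds include one of level $b$. Hence
\begin{equation}\label{eq:window}
\text{any $6^b$ consecutive rounds use all of } Q_{b,1},\dots,Q_{b,3^b}.
\end{equation}

Let $S_\delta(t):=\operatorname{sign}(t)\max\{|t|-\delta,0\}$ be the dead-zone function, applied entrywise to vectors. The algorithm starts from any $z^{(0)}\in\cZ^{(0)}$ and any $\hat J^{(0)}\in\R^{m\times n}$.

\medskip\hrule\smallskip
\noindent\textbf{Dead-Zone Primal-Dual Algorithm}
\smallskip\hrule\medskip

\noindent For $k=0,1,\dots$:

\noindent\textbf{[S1] (measurement)}: Apply $x^{(k)}$ and $x^{(k)}\pm\epsilon\xi^{(k)}$, and record the measurements $\hat y^{(k)}$ and $\hat y^{(k)}_\pm$.

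\noindent\textbf{[S2] (primal-dual step)}: Set
\[
z^{(k+1)}=\proj_{\cZ^{(k)}}\big\{z^{(k)}-\alpha\,\Phi^{(k)}(z^{(k)};\hat J^{(k)},\hat y^{(k)})\big\}.
\]
\noindent\textbf{[S3] (Jacobian step)}: Set
\[
\hat J^{(k+1)}=\hat J^{(k)}+S_\delta\Big(\frac{\hat y_+^{(k)}-\hat y_-^{(k)}}{2a}-\hat J^{(k)}u^{(k)}\Big)(u^{(k)})^\T .
\]
\hrule\medskip

\begin{remark}
The signal is periodic, and $\xi^{(k)}(\xi^{(k)})^\T$ averages to the identity over every round. Each input therefore receives the same average exploration power as in \cite{cbdm}, although its peak perturbation may be larger. Remark~\ref{rem:sin} covers sinusoidal signals.
\end{remark}

\begin{remark}
The signal depends only on $n$, and the algorithm does not use $\rho$ or $\sigma$. Given $u^{(k)}$, step [S3] takes $O(mn)$ operations.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

We first bound the error of the Jacobian estimate, and then insert that bound into the contraction argument of \cite{bds}.

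\subsection{Estimation of the Jacobian}

Consider the cubes $\cK_{b,j}:=\{v:\|Q_{b,j}^\T v\|_\infty\le2\delta\}$, and let $A_b:=4\delta\sqrt{\lceil n/b\rceil}$. A vector that is close to all the cubes of one level must be short.

\begin{lemma}\label{lem:cover}
For every $v\in\R^n$ and every level $b$,
\[
\|v\|\le A_b+2\Big(\sum_{j=1}^{3^b}\dist(v,\cK_{b,j})^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\dist(v,\cK_{b,j})^2\ge\sum_I(|\ip{v}{u_{I,j}}|-2\delta)_+^2$. For each block $I$, some $j$ gives $\ip{v}{u_{I,j}}\ge\|v_I\|/2$, where $v_I$ is the restriction of $v$ to $I$. The sum in the statement is therefore at least $\sum_It_I^2$, with $t_I:=(\|v_I\|/2-2\delta)_+$. Since $\|v_I\|\le4\delta+2t_I$, the triangle inequality gives the result.
\end{proof}

The next lemma describes one row of [S3].

\begin{lemma}\label{lem:est}
Let $\theta^{(k)}\in\R^n$ satisfy $\|\theta^{(k+1)}-\theta^{(k)}\|\le\rho$, let $|\nu^{(k)}|\le\delta$, and let
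\[
\hat\theta^{(k+1)}=\hat\theta^{(k)}+S_\delta\big(\ip{\theta^{(k)}-\hat\theta^{(k)}}{u^{(k)}}+\nu^{(k)}\big)u^{(k)} .
\]
There is an absolute constant $\Gamma$ such that $E^{(k)}:=\|\hat\theta^{(k)}-\theta^{(k)}\|$ satisfies:
\begin{enumerate}
\item[(i)] $E^{(k)}\le2\sqrt n\,\delta+4n\rho$ for all $k\ge n$;
\item[(ii)] $\limsup_kE^{(k)}\le4\delta$ if $\rho=0$;
\item[(iii)] $\limsup_kE^{(k)}\le\Gamma\,\Psi(\delta,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One round.} Let round $r$ start at step $k_0$, and put $v_r:=\hat\theta^{(k_0)}-\theta^{(k_0)}$. For $0\le t<n$, write $u_t:=u^{(k_0+t)}$, $\nu_t:=\nu^{(k_0+t)}$, and $\chi_t:=\ip{\theta^{(k_0+t)}-\theta^{(k_0)}}{u_t}$. By Bessel's inequality, each increment of $\theta$ contributes a vector of norm at most $\rho$ to $\chi=(\chi_t)_t$. Thus $\|\chi\|\le n\rho$.

The corrections made earlier in the round are orthogonal to $u_t$. After $t'\le n$ steps, the error vector is therefore
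\begin{equation}\label{eq:round}
v_r-\sum_{t<t'}S_\delta\big(\ip{v_r}{u_t}-\nu_t-\chi_t\big)u_t-\big(\theta^{(k_0+t')}-\theta^{(k_0)}\big).
\end{equation}
Since $S_\delta$ is $1$-Lipschitz, this is within $2n\rho$ of $v_r-\sum_{t<t'}S_\delta(\ip{v_r}{u_t}-\nu_t)u_t$. The latter is the projection of $v_r$ onto
\[
\{v:\ |\ip{v}{u_t}-\nu_t|\le\delta\ \text{ for all } t<t'\},
\]
a convex set that contains the origin. Denote this set by $\cB_r$ when $t'=n$. We obtain
\begin{equation}\label{eq:proj}
E^{(k_0+t')}\le\|v_r\|+2n\rho,\qquad \|v_{r+1}-\proj_{\cB_r}v_r\|\le2n\rho .
\end{equation}
If the round uses $Q_{b,j}$, then $\cB_r\subset\cK_{b,j}$. Hence $\|v_{r+1}\|\le2\sqrt n\,\delta+2n\rho$, and (i) follows.

\emph{A window of rounds.} Fix $b$ and $r$, and put $W:=6^b$. Define $\tilde v_0:=v_r$ and $\tilde v_{i+1}:=\proj_{\cB_{r+i}}\tilde v_i$. Projections are nonexpansive, so \eqref{eq:proj} gives $\|v_{r+W}-\tilde v_W\|\le2Wn\rho$. Every $\cB_{r+i}$ contains the origin, so
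\[
\sum_{i<W}\|\tilde v_{i+1}-\tilde v_i\|^2\le\|v_r\|^2-\|\tilde v_W\|^2=:\Delta^2 .
\]
By \eqref{eq:window}, each $\cK_{b,j}$ contains one of $\tilde v_1,\dots,\tilde v_W$. The Cauchy--Schwarz inequality then gives $\dist(\tilde v_W,\cK_{b,j})\le\sqrt W\Delta$, and Lemma~\ref{lem:cover} yields
\begin{equation}\label{eq:key}
\|\tilde v_W\|\le A_b+2\cdot18^{b/2}\Delta .
\end{equation}
If $\rho=0$, then $\tilde v_W=v_{r+W}$ and $\|v_r\|$ is nonincreasing, so $\Delta\to0$ as $r\to\infty$. Taking $b=n$ proves (ii), and also (iii) in this case.

Now let $\rho>0$. If $\|\tilde v_W\|>2A_b$, then \eqref{eq:key} gives $\|\tilde v_W\|^2\le16\cdot18^b(\|v_r\|^2-\|\tilde v_W\|^2)$. This implies $\|\tilde v_W\|\le(1-\gamma)\|v_r\|$ with $\gamma:=1/(34\cdot18^b)$. In either case,
\[
\|v_{r+W}\|\le\max\{2A_b,(1-\gamma)\|v_r\|\}+2Wn\rho .
\]
The sequence $\|v_r\|$ is bounded by (i), so its upper limit is at most $2A_b+2Wn\rho/\gamma$. Together with \eqref{eq:proj}, this shows that
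\begin{equation}\label{eq:allb}
\limsup_kE^{(k)}\le8\delta\sqrt{\lceil n/b\rceil}+69\cdot108^b\,n\rho\qquad\text{for every } b\in\{1,\dots,n\}.
\end{equation}

\emph{Choice of the level.} Take $b=\lceil\ell/14\rceil$. Then $\lceil n/b\rceil\le28n/\ell$ and $108^b\le108\cdot2^{\ell/2}$. Since $1\le\ell\le2^\ell\le2+\tau$,
\[
2^{\ell/2}n\rho\le\frac{(2+\tau)n\rho}{\sqrt\ell}\le2n\rho+\delta\sqrt{n/\ell}.
\]
Substituting in \eqref{eq:allb} proves (iii).
\end{proof}

\subsection{Tracking of the Desired Trajectory}

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:lin} under Assumptions~\ref{a:mono}--\ref{a:drift}. Let $\epsilon>0$, $\delta=e_y/(\epsilon\sqrt n)$, and $0<\alpha<2\eta_\phi/L_\phi^2$, and put $c:=(1-2\alpha\eta_\phi+\alpha^2L_\phi^2)^{1/2}<1$. Then the iterates of {\rm[S1]--[S3]} satisfy
\[
\limsup_{k\to\infty}\|z^{(k)}-z^{(*,k)}\|\le\frac{\alpha\epsilon_\phi+\sigma}{1-c},\qquad
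\epsilon_\phi=L_ye_y+\Gamma G\,\Psi\Big(\frac{e_y}{\epsilon\sqrt n},\rho\Big).
\]
If $\rho=0$, one may take $\epsilon_\phi=L_ye_y+4Ge_y/(\epsilon\sqrt n)$. Moreover, for all $k\ge n$,
\begin{equation}\label{eq:finite}
\|z^{(k)}-z^{(*,k)}\|\le c^{k-n}\|z^{(n)}-z^{(*,n)}\|+\frac{\alpha\big(L_ye_y+2Ge_y/\epsilon+4Gn\rho\big)+\sigma}{1-c}.
\end{equation}
\end{theorem}

\begin{proof}
Each entry of $(\hat y_+^{(k)}-\hat y_-^{(k)})/(2a)-C^{(k)}u^{(k)}$ is at most $e_y/a=\delta$ in absolute value. Thus Lemma~\ref{lem:est} applies to every row of $\hat J^{(k)}$. Let $\bar E^{(k)}$ be the largest norm of a row of $\hat J^{(k)}-J^{(k)}(x^{(k)})$. By Assumption~\ref{a:G},
\[
\|\Phi^{(k)}(z^{(k)};\hat J^{(k)},\hat y^{(k)})-\phi^{(k)}(z^{(k)})\|\le L_ye_y+G\bar E^{(k)} .
\]
By Assumption~\ref{a:mono}, the map $z\mapsto\proj_{\cZ^{(k)}}\{z-\alpha\phi^{(k)}(z)\}$ is $c$-Lipschitz on $\cZ$, and it fixes $z^{(*,k)}$. With $D_k:=\|z^{(k)}-z^{(*,k)}\|$, it follows that
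\begin{equation}\label{eq:step}
\|z^{(k+1)}-z^{(*,k)}\|\le cD_k+\alpha\big(L_ye_y+G\bar E^{(k)}\big).
\end{equation}
Therefore $D_{k+1}\le cD_k+\alpha(L_ye_y+G\bar E^{(k)})+\sigma$. The three claims follow from parts (iii), (ii), and (i) of Lemma~\ref{lem:est}, respectively.
\end{proof}

With exact measurements and a constant matrix, the bound is $\sigma/(1-c)$, the same as for the model-based method.

\begin{remark}\label{rem:sin}
The proof of \eqref{eq:finite} uses only that each round is an orthonormal basis. It therefore holds for the sinusoids $\xi_i^{(k)}=\sqrt2\cos\big(\pi(2i-1)(2t+1)/(4n)\big)$, $t=k\bmod n$. It also holds with $S_0$ in place of $S_\delta$, in which case $e_y$ need not be known. Indeed, \eqref{eq:round} then gives $\|v_{r+1}\|\le\sqrt n\,\delta+2n\rho$ and $E^{(k_0+t')}\le\|v_r\|+\sqrt n\,\delta+2n\rho$. The multiscale signal and the dead zone supply the further factor $\sqrt\ell$. That gain is asymptotic, since level $b$ acts over windows of $6^b$ rounds.
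\end{remark}

\section{Limits of Model-Free Tracking}\label{sec:lower}

All lower bounds use the following \emph{test problem}. Let $m=M=1$, $f^{(k)}=0$, $f_0^{(k)}(y)=Gy$, $g^{(k)}=-1$, $d=p$, and $\cD^{(k)}=[0,1]$. Let $\cX^{(k)}$ be a fixed, sufficiently large ball about the origin. For $y^{(k)}(x)=\ip{\theta^{(k)}}{x}+w^{(k)}$, we have
\[
x^{(*,k)}=-(G/p)\,\theta^{(k)},\qquad \lambda^{(*,k)}=0,\qquad \eta_\phi=L_\phi=p,\qquad L_y=0,\qquad \sigma=G\rho/p .
\]
With $\alpha=1/p$, Theorem~\ref{thm:main} bounds the asymptotic error by
\begin{equation}\label{eq:test}
(\Gamma+1)\frac Gp\,\Psi(e_y/a,\rho),\qquad\text{and by}\quad\frac{4Ge_y}{p\,\epsilon\sqrt n}\quad\text{if }\rho=0 .
\end{equation}

\subsection{The Memoryless Gradient Estimate}

No choice of step size or sinusoids gives \eqref{eq:test} for the estimate \eqref{eq:old}.

\begin{proposition}\label{prop:old}
Let $n\ge2$ and $0<\alpha<2/p$. Let $\xi^{(k)}$ be periodic, with $\|\xi^{(k)}\|^2\le2n$ and with $\xi^{(k)}(\xi^{(k)})^\T$ averaging to the identity. For the algorithm of \cite{cbdm} started at $x^{(0)}=0$, there are static test problems on which $\limsup_k\|x^{(k)}-x^*\|$ is at least
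\[
\text{\rm(a)}\ \ \alpha G/2,\ \text{ with $\|\theta\|=1$ and exact measurements;}\qquad
\text{\rm(b)}\ \ Ge_y/(2p\epsilon).
\]
\end{proposition}

\begin{proof}
Without projection, the primal recursion is $x^{(k+1)}=(1-\alpha p)x^{(k)}-\frac{\alpha G}{2\epsilon}\xi^{(k)}(\hat y_+^{(k)}-\hat y_-^{(k)})$. Its solution is bounded, so the projection onto a large ball is inactive.

(a) Take $\theta\perp\xi^{(0)}$. Whenever $k$ is a multiple of the period, $x^{(k+1)}-x^*=(1-\alpha p)(x^{(k)}-x^*)+\alpha G\theta$. One of these two errors has norm at least $\alpha G/2$.

(b) For $v$ uniform on $\{\pm n^{-1/2}\}^n$, Khintchine's inequality gives $\mathbb E|\ip{v}{\xi^{(k)}}|\ge\|\xi^{(k)}\|/\sqrt{2n}\ge\|\xi^{(k)}\|^2/(2n)$. Hence, for some unit vector $v$, the time average of $|\ip{v}{\xi^{(k)}}|$ is at least $1/2$. Take $y^{(k)}\equiv0$ and $\hat y_\pm^{(k)}=\pm e_y\operatorname{sign}\ip{v}{\xi^{(k)}}$. Averaging the recursion shows that the time average of $\ip{v}{x^{(k)}}$ is at most $-Ge_y/(2p\epsilon)$, while $x^*=0$.
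\end{proof}

\subsection{Arbitrary Controllers}

A \emph{controller of radius $a$} is any causal, possibly randomized rule of the following kind. At step $k$ it commits to $x^{(k)}$, and then measures the output at $x^{(k)}$ and at two adaptively chosen inputs within distance $a$ of $x^{(k)}$. It may know all the parameters, and its memory and computation are unrestricted.

We use two facts about a standard Gaussian vector $\zeta$ in $\R^j$. First, its density is at most $(2\pi)^{-j/2}$ and the unit ball has volume at most $(2\pi\e/j)^{j/2}$. Hence
\begin{equation}\label{eq:ball}
\mathbb P\{\|\zeta-x\|\le s\sqrt j\}\le(s\sqrt\e)^j\qquad\text{for all } x\in\R^j,\ s>0 .
\end{equation}
Second, if $\mathcal C$ is convex with positive measure and $\mu:=\mathbb E[\zeta\mid\zeta\in\mathcal C]$, then $\mathbb E[F(\zeta-\mu)\mid\zeta\in\mathcal C]\le\mathbb E F(\zeta)$ for every convex $F$ \cite{harge}. Applying this to exponentials gives
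\begin{equation}\label{eq:subg}
\mathbb P\{|\ip{u}{\zeta-\mu}|\ge s\mid\zeta\in\mathcal C\}\le2\e^{-s^2/2}\qquad\text{for }\|u\|\le1 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $G,p,a>0$, and $e_y,\rho\ge0$. For every controller of radius $a$, there is a random linear test problem, satisfying Assumptions~\ref{a:mono}--\ref{a:drift} with $\sigma=G\rho/p$, such that
\[
\mathbb P\Big\{\|x^{(k)}-x^{(*,k)}\|\ge\frac{G}{240\,p}\,\Psi(e_y/a,\rho)\Big\}\ge\frac14\qquad\text{for infinitely many }k .
\]
The desired trajectory is drawn independently of the controller, while $w^{(k)}$ and the measurement errors respond causally to its inputs. For a deterministic controller, there is a fixed instance on which the upper limit of the error is at least the displayed threshold.
\end{theorem}

\begin{proof}
Put $\delta:=e_y/a$. We prove the claim separately for the thresholds $Gn\rho/(160p)$ and $G\delta\sqrt{n/\ell}/(80p)$. This suffices, because the larger of the two is at least $G\Psi/(240p)$. The last assertion then follows from the reverse Fatou lemma.

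Always set $w^{(k)}:=-\ip{\theta^{(k)}}{x^{(k)}}$ and report the exact value $0$ at $x^{(k)}$. The output at $x^{(k)}+au$, $\|u\|\le1$, is then $a\ip{\theta^{(k)}}{u}$, and it may be reported with error $a\delta$.

If $\ell=n$, take the constant vector $\theta=\pm(\delta,0,\dots,0)$ with a random sign, and report zeros. At each step, the error is at least $G\delta/p$ with probability at least $1/2$. This proves the second threshold when $\ell=n$. In the remaining cases we may assume $\rho>0$.

\emph{Epochs.} Divide time into epochs of $2K$ steps. For the epoch starting at $k_0$, draw a fresh standard Gaussian $\zeta\in\R^n$ and set
\[
\theta^{(k_0+t)}:=\beta\,\frac{\min\{t,2K-t\}}{K}\,\zeta,\qquad0\le t\le2K,
\]
where $K$ and $\beta$ will satisfy $2\sqrt n\,\beta\le K\rho$. Assumption~\ref{a:drift} holds if $\|\zeta\|\le2\sqrt n$. Otherwise, which happens with probability at most $1/4$, use $\theta=0$ and exact reports in this epoch. We analyze the epoch without this replacement, and subtract $1/4$ from the resulting probability.

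Condition on the earlier epochs and on the controller's randomness. Reports are exact unless stated otherwise. Then $\hat\zeta:=-p\,x^{(k_0+K)}/(G\beta)$ is a function of the $N:=2(K-1)$ exploratory reports made at $t=1,\dots,K-1$. The $i$th of them concerns the value $a\beta\ip{u_i}{\zeta}$, where $\|u_i\|\le1$ and $u_i$ is determined by the earlier reports. We will show that
\begin{equation}\label{eq:claim}
\mathbb P\{\|\hat\zeta-\zeta\|\ge\sqrt n/20\}\ge1/2 .
\end{equation}
The error at step $k_0+K$ is then at least $G\beta\sqrt n/(20p)$ with probability at least $1/4$.

\emph{First threshold.} Take $K=\lceil n/4\rceil$ and $\beta=K\rho/(2\sqrt n)$, so that $N<n/2$. Given the reports, the component of $\zeta$ orthogonal to all the $u_i$ is standard Gaussian in a space of dimension $j\ge n/2$. Applying \eqref{eq:ball} with $s=\sqrt2/20$ proves \eqref{eq:claim}. Finally, $\beta\sqrt n/20\ge n\rho/160$.

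\emph{Second threshold, for $\ell<n$ and $\delta>0$.} Take $K=\lceil n\tau\rceil$, $h=4\sqrt\ell$, and $\beta=\delta/h$. Then $2\sqrt n\,\beta\le\sqrt n\,\delta\le K\rho$ and $N\le2n\tau\le2^{\ell+1}n$. Define recursively $\mu_i:=\mathbb E[\zeta\mid Y_1,\dots,Y_{i-1}]$, let $Y_i$ be the integer nearest to $\ip{u_i}{\zeta-\mu_i}/(2h)$, and report
\[
a\beta\big(\ip{u_i}{\mu_i}+2hY_i\big).
\]
The error of this report is at most $a\beta h=e_y$.

Fixing $Y_1,\dots,Y_{i-1}$ confines $\zeta$ to an intersection of slabs, so \eqref{eq:subg} applies. With $\omega:=\e^{-h^2/2}=\e^{-8\ell}$, it gives
\[
\mathbb E|Y_i|\le2\sum_{j\ge1}\omega^{(2j-1)^2}\le3\omega .
\]
By Markov's inequality, $\|Y\|_1\le12N\omega$ with probability at least $3/4$. The number of integer vectors satisfying this inequality is at most
\[
\omega^{-12N\omega}\sum_{Y\in\mathbb Z^N}\omega^{\|Y\|_1}
=\omega^{-12N\omega}\Big(\frac{1+\omega}{1-\omega}\Big)^N
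\le\exp\big(N\omega(96\ell+3)\big)\le\e^n,
\]
where the last step uses $2^{\ell+1}\e^{-8\ell}(96\ell+3)\le1$ for $\ell\ge1$. Each such vector determines one value of $\hat\zeta$. By \eqref{eq:ball}, the probability that $\zeta$ is within $\sqrt n/20$ of one of these values is at most $(\e^{3/2}/20)^n<1/4$. This proves \eqref{eq:claim}, and $\beta\sqrt n/20=\delta\sqrt{n/\ell}/80$.
\end{proof}

Theorem~\ref{thm:lower} matches \eqref{eq:test} up to an absolute constant, for all values of $n$, $G$, $p$, $a$, $e_y$, and $\rho$.

\section{Nonlinear Networks}\label{sec:nl}

We now drop \eqref{eq:lin}. Strong monotonicity in Assumption~\ref{a:mono} is then a restriction on the network, and we add the following condition.

\begin{assumption}\label{a:nl}
Each component of $y^{(k)}$ has an $H$-Lipschitz gradient on $\R^n$. The Hausdorff distance between $\cX^{(k)}$ and $\cX^{(k+1)}$ is at most $\sigma$.
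\end{assumption}

\subsection{Tracking with a Rate Limit}

The Jacobian now moves with the iterate. To control this motion, we limit the length of a step to $V:=8\sigma/(1-c)$, where $\sigma>0$ is a known bound. Let $\tilde z^{(k)}$ denote the point computed in [S2], and replace the update by
\begin{equation}\label{eq:limit}
z^{(k+1)}=\proj_{\cZ^{(k)}}\big\{z^{(k)}+\vartheta_k(\tilde z^{(k)}-z^{(k)})\big\},
\end{equation}
where $\vartheta_k$ is the largest number in $[0,1]$ with $\vartheta_k\|\tilde z^{(k)}-z^{(k)}\|\le V$.

\begin{theorem}\label{thm:nl}
Let Assumptions~\ref{a:mono}--\ref{a:nl} hold with $\sigma>0$. Let $\alpha$ and $c$ be as in Theorem~\ref{thm:main}, and let $\delta=e_y/a+Ha/2$. Then the algorithm with the update \eqref{eq:limit} satisfies
\[
\limsup_{k\to\infty}\|z^{(k)}-z^{(*,k)}\|\le\frac{2\alpha\epsilon_\phi+5\sigma}{1-c},\qquad
\epsilon_\phi=L_ye_y+\Gamma G\,\Psi\Big(\delta,\ \rho+\frac{9H\sigma}{1-c}\Big).
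\]
For $e_y,H>0$, the choice $a=\sqrt{2e_y/H}$ gives $\delta=\sqrt{2e_yH}$.
\end{theorem}

\begin{proof}
Since $\dist(x^{(k)},\cX^{(k)})\le\sigma$, we have $\|x^{(k+1)}-x^{(k)}\|\le V+\sigma\le9\sigma/(1-c)$. Each row of $J^{(k)}(x^{(k)})$ thus moves by at most $\rho+9H\sigma/(1-c)$ per step. By Taylor's theorem, each entry of the difference quotient in [S3] is within $\delta$ of the corresponding entry of $J^{(k)}(x^{(k)})u^{(k)}$. Hence Lemma~\ref{lem:est} applies.

Fix $\varepsilon'>\alpha\epsilon_\phi$. As in \eqref{eq:step}, $\|\tilde z^{(k)}-z^{(*,k)}\|\le cD_k+\varepsilon'$ for all large $k$. Put $R:=\max\{2\varepsilon'/(1-c),V/2\}$. If $D_k\le R$, then $z^{(k)}$ and $\tilde z^{(k)}$ are both within $R$ of $z^{(*,k)}$, so $D_{k+1}\le R+\sigma$. If $D_k>R$, then $\|\tilde z^{(k)}-z^{(*,k)}\|\le(1+c)D_k/2$. In that case $\|\tilde z^{(k)}-z^{(k)}\|\le2D_k$, so $\vartheta_k\ge V/(2D_k)$ and
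\[
D_{k+1}\le D_k-\vartheta_k\frac{1-c}{2}D_k+\sigma\le D_k-\sigma .
\]
It follows that $D_k\le R+\sigma$ for all large $k$. Letting $\varepsilon'$ decrease to $\alpha\epsilon_\phi$ completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

We will hide a large gradient from measurements taken anywhere in $\R^n$. This requires a direction that is almost orthogonal to all differences of the measurement points. A union bound over pairs would give $\log N$ in the next lemma, which is too weak to match $\Psi$.

\begin{lemma}\label{lem:flat}
For every set $\cP\subset\R^n$ of at most $N$ points, there is a unit vector $v$ such that
\[
|\ip{v}{x-x'}|\le30\sqrt{\frac{\log_2(2+N/n)}{n}}\;\|x-x'\|\qquad\text{for all }x,x'\in\cP .
\]
\end{lemma}

\begin{proof}
Let $s:=\lceil n/2\rceil$. If $|\cP|\le s$, choose $v$ orthogonal to all differences. Otherwise, following \cite{tz}, choose a uniformly random set of $s$ \emph{landmarks} in $\cP$. For $x\in\cP$, order $\cP$ by distance from $x$, with ties broken in a fixed way. Let $\pi(x)$ be the first landmark in this order, and let $\cN(x)$ consist of the points up to and including $\pi(x)$. The expected size of $\cN(x)$ is $(|\cP|+1)/(s+1)\le2N/n$. Fix landmarks for which $\sum_x|\cN(x)|\le2N^2/n$.

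Let $\cV$ be the orthogonal complement of the differences of landmarks. Its dimension $j$ is at least $n/2$. Consider the unit vectors $(x-x')/\|x-x'\|$ with $x\in\cP$ and $x'\in\cN(x)\setminus\{x\}$. Their number $N'$ satisfies $1\le N'\le2N^2/n$. Let $\zeta$ be standard Gaussian in $\cV$, and put $t:=\sqrt{2\ln(1+N'/j)}$.

By \v Sid\'ak's inequality \cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence all $N'$ inner products with $\zeta$ lie in $[-t,t]$ with probability at least
\[
(1-\e^{-t^2/2})^{N'}=(1+j/N')^{-N'}\ge\e^{-j}.
\]
By \eqref{eq:ball}, $\mathbb P\{\|\zeta\|\le\sqrt j/5\}<\e^{-j}$. So there is a unit vector $v\in\cV$ whose $N'$ inner products are at most $\kappa:=5t/\sqrt j$ in absolute value. Since $1+N'/j\le1+4(N/n)^2\le(2+N/n)^3$, we have $\kappa\le15\sqrt{\log_2(2+N/n)/n}$.

If $x'\in\cN(x)$ or $x\in\cN(x')$, the claim follows directly. Otherwise, $\|x-\pi(x)\|$ and $\|x'-\pi(x')\|$ are both at most $\|x-x'\|$. Since $\ip{v}{\pi(x)-\pi(x')}=0$, we obtain $|\ip{v}{x-x'}|\le2\kappa\|x-x'\|$.
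\end{proof}

Consider the test problem with a nonlinear output that satisfies Assumptions~\ref{a:drift} and~\ref{a:nl}, and suppose that $GH\le p/2$. The outputs constructed below have gradients bounded in terms of the parameters alone. For a large enough ball, we therefore have
\begin{equation}\label{eq:nltest}
x^{(*,k)}=-\frac Gp\nabla y^{(k)}(x^{(*,k)}),\qquad\eta_\phi=\frac p2,\qquad L_\phi=\frac{3p}2,\qquad L_y=0,\qquad\sigma=\frac{2G\rho}p .
\end{equation}

\begin{theorem}\label{thm:nllower}
Let $G,H,e_y>0$, $\rho\ge0$, and $GH\le p/2$. Consider any deterministic controller that, at each step, commits to $x^{(k)}$ and then makes three measurements at arbitrary points of $\R^n$. There is a test problem, satisfying Assumptions~\ref{a:mono}--\ref{a:nl} with the constants \eqref{eq:nltest}, on which
\[
\limsup_{k\to\infty}\|x^{(k)}-x^{(*,k)}\|\ge\frac{G}{138\,p}\,\Psi\big(\sqrt{e_yH},\rho\big).
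\]
\end{theorem}

\begin{proof}
Put $\delta:=\sqrt{e_yH}$. It suffices to prove the two lower bounds $Gn\rho/(9p)$ and $G\delta\sqrt{n/\ell}/(129p)$ separately.

\emph{Epochs.} Suppose $\rho>0$. At the start $k_0$ of each epoch of $2K$ steps, simulate the controller for $K$ steps with all reports equal to zero. Let $\cP$ be the set of at most $3(K-1)$ points measured at steps $k_0+1,\dots,k_0+K-1$, and let $\bar x$ be the resulting input $x^{(k_0+K)}$. Suppose we can find a function $F$ with $H$-Lipschitz gradient, a unit vector $v$, and $0<A\le2K\rho/3$ such that
\begin{equation}\label{eq:F}
|F|\le e_y\ \text{ on }\cP,\qquad\|\nabla F-Av\|\le A/2\ \text{ on }\R^n .
\end{equation}
After changing the signs of $F$ and $v$ if necessary, $\ip{v}{\bar x}\ge0$. Set $y^{(k_0+t)}:=\min\{t,2K-t\}F/K$. Report zeros for $t<K$ and exact values afterwards. Assumptions~\ref{a:err}, \ref{a:drift}, and~\ref{a:nl} hold, and the controller behaves as simulated. By \eqref{eq:nltest}, $\ip{v}{x^{(*,k_0+K)}}\le-GA/(2p)$. The error thus reaches $GA/(2p)$ in every epoch.

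\emph{First bound.} Take $K=\lceil n/3\rceil$, so that $|\cP|<n$. Choose $v\perp\cP$, $A=2K\rho/3$, and $F(x)=A\ip{v}{x}$. Then \eqref{eq:F} holds, and $GA/(2p)\ge Gn\rho/(9p)$.

\emph{Second bound, for $\sqrt{n/\ell}\ge86$.} Here $\rho>0$ and $\ell=\log_2(2+\tau)$. Take $K=\lceil n\tau\rceil$ and $A=\delta\sqrt{n/\ell}/43$, so that $2\delta\le A\le2K\rho/3$. We have $|\cP|\le3n\tau$ and $\log_2(2+3\tau)\le2\ell$. By Lemma~\ref{lem:flat}, there is a unit vector $v$ for which $x\mapsto A\ip{v}{x}$ is $\delta$-Lipschitz on $\cP$. Extend this restriction to a bounded $\delta$-Lipschitz function $\psi_0$ on $\R^n$, by McShane's extension followed by truncation. By \cite{ll}, the regularization
\[
\psi(x):=\sup_{x'}\inf_{x''}\Big\{\psi_0(x'')+\frac H4\|x'-x''\|^2-\frac H2\|x-x'\|^2\Big\}
\]
is $\delta$-Lipschitz and has an $H$-Lipschitz gradient. The choices $x'=x$ and $x''=x$ give, respectively, $\psi\ge\psi_0-\delta^2/H$ and $\psi\le\psi_0$. Since $\delta^2/H=e_y$, the function $F(x):=A\ip{v}{x}-\psi(x)$ satisfies \eqref{eq:F}. The error reaches $G\delta\sqrt{n/\ell}/(86p)$.

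\emph{Second bound, for $\sqrt{n/\ell}<86$.} The two static outputs $\pm e_y\sin(x_1\sqrt{H/e_y})$ both allow all reports to be zero. Their desired inputs are negatives of each other. Each has norm at least $2G\delta/(3p)$, because the primal part of $\phi$ is $(3p/2)$-Lipschitz and has norm $G\delta$ at the origin. For one of the two signs, the upper limit of the error is therefore at least $2G\delta/(3p)\ge G\delta\sqrt{n/\ell}/(129p)$.
\end{proof}

\begin{remark}
For $\rho>0$, Theorems~\ref{thm:nl} and~\ref{thm:nllower} match up to an absolute constant on the class \eqref{eq:nltest}. Take $\alpha=2/(9p)$ and $a=\sqrt{2e_y/H}$, and note that $c=\sqrt{8/9}$ and $H\sigma\le\rho$. The function $\Psi$ is homogeneous of degree one and nondecreasing in $\rho$. Concavity of the logarithm also gives $\Psi(\delta,t\rho)\le t\Psi(\delta,\rho)$ for $t\ge1$. The bound of Theorem~\ref{thm:nl} is therefore $O\big((G/p)\Psi(\sqrt{e_yH},\rho)\big)$.
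\end{remark}

\section{Application to Real-Time Optimal Power Flow}\label{sec:opf}

In the distribution feeder problem of \cite{cbdm}, the input collects the active and reactive power setpoints of the controllable devices. The output consists of the voltage magnitudes and the feeder head power $P_0$. The output cost is $(P_0-P_0^\bullet)^2$ for a reference $P_0^\bullet$, and the constraints are upper and lower voltage limits, with multipliers $\overline\lambda$ and $\underline\lambda$. Thus
\[
q=\big(\overline\lambda-\underline\lambda,\ 2(P_0-P_0^\bullet)\big).
\]
Suppose that, on $\cZ$ and for all $k$, we have $\|\lambda\|_1\le\Lambda$, $|P_0-P_0^\bullet|\le\bar P$, and $\|\nabla_xP_0\|\le B$. Then Assumption~\ref{a:G} holds with
\[
G=\Lambda+2(\bar P+e_y),\qquad L_y=\max\{2B,\sqrt2\}.
\]
For the linearized power-flow model, Theorem~\ref{thm:main} applies with these constants. The rates of change of the loads, the solar availability, and the reference enter the bound only through $\sigma$.

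The gather-and-broadcast architecture can be kept. The operator knows the exploration signal, runs [S3], and broadcasts $q$ together with the dead-zone residual. Each device then updates its own columns of $\hat J$ and its own setpoints.

\section{Conclusions and Future Work}\label{sec:concl}

We gave a model-free primal-dual method that projects at every step and whose tracking bound exceeds the model-based one by a single term, proportional to $\Psi$. The order of this term is optimal among all controllers of a given exploration radius for linear networks, and among all deterministic controllers for nonlinear ones.

Several questions remain. The constant $\Gamma$ obtained here is large, and we have not optimized the factor $1/(1-c)$ inherited from the model-based method. Theorem~\ref{thm:nllower} does not address the mean error of randomized controllers, for which smoothing can reduce the effect of curvature. Finally, as in \cite{cbdm}, the network is held fixed during the three measurements of a step, and the two exploratory inputs may leave $\cX^{(k)}$. It would be useful to know the optimal error without these two allowances.

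\end{document}
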